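\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,float,tikz,algorithm}
\usepackage[noend]{algpseudocode}
\usetikzlibrary{arrows.meta}
\tikzset{dot/.style={circle,draw,fill=black,inner sep=1pt,minimum size=4pt},
  >={Latex[width=1.5mm,length=2mm]}, every picture/.style={semithick}}

\newcommand{\doo}{\mathrm{do}}
\newcommand{\cond}{\,\vert\,}
\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\TRSO}{\mathrm{TRSO}}
\newcommand{\sopen}{\mathsf{open}}
\newcommand{\sclosed}{\mathsf{closed}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}
\title{Surrogate Outcomes and the C-component Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Causal effects can sometimes be identified by combining observational data with experiments that measure only surrogate outcomes. The main theorem of Tikka and Karvanen \citep{tk} states that this is possible whenever their algorithm TRSO succeeds. We give a short, self-contained proof that uses neither do-calculus nor the theory of transportability. The statement needs one correction: we show by a five-vertex example that it is false as printed. We prove it under a condition that is weaker than the one used tacitly in the original proof, and that always holds when each experiment has a single outcome. Our proof also needs only one distribution from each experiment.
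\end{abstract}

\begin{keyword}
C-component \sep Causality \sep Experiment \sep Graph \sep Identifiability \sep Surrogate outcome.
\end{keyword}
\end{frontmatter}

\section{Introduction} \label{sect:intro}

A causal effect is \emph{identifiable} when a causal graph and the available distributions together determine it \citep{pearl}. For observational data, the problem was reduced to the factors of \emph{c-components} in \citep{tp02,tp03} and solved completely in \citep{sp,hv}. Complete algorithms are also known when experiments on all variables are recorded, either in the population of interest \citep{bp12,lcb,kivva} or in other populations \citep{bp14}. The latter problem is called \emph{transportability}.

Tikka and Karvanen \citep{tk} consider experiments that report less, namely the distribution of some \emph{surrogate outcomes} conditional on their ancestors. They encode each experiment as a separate population and apply a modified transportability algorithm, TRSO. Their main result \citep[Theorem~3.1]{tk} says that success of TRSO implies identifiability in the original problem. The proof starts from the soundness and completeness results of \citep{bp14}, rewrites a do-calculus derivation step by step, and classifies the terms of the output formula by a long case analysis. Later work provides other algorithms for marginal or conditional inputs \citep{lb,ls,dosearch}, but we are not aware of another proof of this theorem.

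An example shows the idea of our proof. In the graph of Fig.~\ref{fig:intro} we want $P(y \cond \doo(x))$, and we are given $P(v)$ and $P(y \cond \doo(z), l, x)$. Once $Z$ is fixed, $\{L,Y\}$ is a c-component. Its factor is therefore the product of the conditional distributions of $L$ and $Y$ given their predecessors, in any topological ordering. We choose the ordering $L < X < Y$, which begins with the variable that $Z$ cannot affect. The first conditional is then observational and the second is the one reported by the experiment, so
\[
P(y \cond \doo(x)) = \sum_l P(l)\,P(y \cond \doo(z), l, x).
\]

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=1.6]
\node[dot,label=left:$L$] (L) at (0,0) {};
\node[dot,label=below:$Z$] (Z) at (1,0) {};
\node[dot,label=below:$X$] (X) at (2,0) {};
\node[dot,label=right:$Y$] (Y) at (3,0) {};
\draw[->] (L) -- (Z); \draw[->] (Z) -- (X); \draw[->] (X) -- (Y);
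\draw[->] (L) to[bend right=40] (Y);
\draw[<->,dashed] (Z) to[bend left=40] (X);
\draw[<->,dashed] (Z) to[bend left=50] (Y);
\draw[<->,dashed] (L) to[bend left=65] (Y);
\end{tikzpicture}
\caption{A graph where the factor of $\{L,Y\}$ is assembled from two data sources.}
\label{fig:intro}
\end{figure}

In this paper we show that this choice of ordering accounts for the use of experiments in TRSO. The factor identities are those of Tian and Pearl \citep{tp02,tp03}. Identifying the factors one at a time from different inputs is the approach of \citep{lcb,lb,ls}, and a similar choice of ordering is used for selection bias in \citep{bt}.

The theorem cannot be proved exactly as printed, because it has a counterexample (Theorem~\ref{thm:counter}). It assumes that the outcomes of an experiment have the same ancestors \emph{before} the intervention, whereas the original proof uses this property \emph{after} the intervention. Our Theorem~\ref{thm:main} covers every query with the latter property, and many without it. Corollary~\ref{cor:all} covers the remaining queries with additional data.

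\section{Notation and definitions} \label{sect:defi}

We follow the notation of \citep{tk} and cite its statements by their numbers in the arXiv version. Capital letters denote variables or sets of variables, and small letters denote their values. A \emph{model} generates each observed variable $V_j \in V$ by a function $f_j$ of its parents and of some of the mutually independent unobserved variables $U$. Each unobserved variable enters at most two functions. The acyclic graph $G$ of the model has an edge from each parent to its child, and a bidirected edge between any two variables that share an unobserved argument. The intervention $\doo(x)$ replaces the functions of $X$ by the constants $x$. Observed variables are discrete and $P(v) > 0$. This is the usual convention \citep{kivva,dosearch}, and the conditional distributions and quotients of \citep{tk} rely on it.

The subgraph induced by $R \subseteq V$ is $G[R]$, and $G[\overline{X}]$ is $G$ without the edges that have an arrowhead in $X$. The sets $\An(S)_G$ and $\De(S)_G$ of ancestors and descendants include $S$ itself.

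A set $A \subseteq R$ is \emph{ancestral in} $R$ if $\An(A)_{G[R]} = A$. This relation is transitive, and the sets ancestral in $R$ are closed under unions and intersections. If $A$ is ancestral in $R$ and $R' \subseteq R$, then $A \cap R'$ is ancestral in $R'$. The \emph{c-components of} $R$ are the vertex sets of the connected components formed by the bidirected edges of $G[R]$. A c-component of $R$ is also a c-component of every subset of $R$ that contains it.

The next two definitions are Definitions~2.5 and~2.6 of \citep{tk}.

\begin{definition}[Surrogate outcome query] \label{def:query}
A \emph{surrogate outcome query} $(X,Y,G,\mathcal{S})$ consists of a graph $G$, disjoint sets $X,Y \subset V$ and a collection $\mathcal{S} = \{(Z_1,W_1),\ldots,(Z_n,W_n)\}$. Each pair $(Z,W) \in \mathcal{S}$ satisfies $W \subseteq \De(Z)_G \setminus Z$, $Z \subseteq \An(W)_G \setminus W$ and $\De(W)_G \cap Z = \emptyset$, and every vertex of $\An(W)_G \setminus W$ is an ancestor in $G$ of every member of $W$.
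\end{definition}

\begin{definition}[Surrogate outcome identifiability] \label{def:ident}
The effect $P(y \cond \doo(x))$ is \emph{surrogate outcome identifiable} if, among the models that induce $G$, it is uniquely determined by $P(v)$ and the distributions
\[
P\bigl(w_i \cond \doo(z'), \An(w_i)_{G[\overline{Z'}]} \setminus (w_i \cup z')\bigr), \qquad Z' \subseteq Z_i,\quad i = 1,\ldots,n.
\]
\end{definition}

We call the members of $W_i$ the \emph{outcomes} of the pair $(Z_i,W_i)$, and the members of
\[
B_i = \An(W_i)_{G[V \setminus Z_i]} \setminus W_i
\]
its \emph{covariates}. Our proof uses only the case $Z' = Z_i$ of Definition~\ref{def:ident}, that is, the distributions
\begin{equation} \label{eq:data}
P(v) \quad\text{and}\quad P(w_i \cond \doo(z_i), b_i), \qquad i = 1,\ldots,n.
\end{equation}

\begin{definition}[Regular query] \label{def:regular}
A covariate of $(Z_i,W_i)$ is a \emph{mediator} if it belongs to $\De(Z_i)_G$. It is \emph{common} if it is an ancestor of every outcome in $G[V \setminus Z_i]$. The pair is \emph{regular} if, in each c-component of $B_i \cup W_i$ that contains both an outcome and a mediator, all covariates are common. A query is regular if all of its pairs are.
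\end{definition}

In particular, a pair is regular if all of its covariates are common. This is automatic for a single outcome, and it is the property that the proof in \citep{tk} uses for general pairs (see Section~\ref{sect:disc}).

\section{Identifying surrogate outcome queries with TRSO} \label{sect:trso}

We first recall how the input of TRSO is built \citep[Definition~3.4]{tk}.

\begin{definition}[Query transformation] \label{def:transform}
Let $C_{W_i}$ be the union of the c-components of $V$ that meet $W_i$. A vertex is \emph{$i$-marked} if it belongs to
\[
\bigl(\De(Z_i)_G \setminus W_i\bigr) \cup \bigl(C_{W_i} \setminus \An(W_i)_{G[\overline{Z_i}]}\bigr).
\]
The \emph{query transformation} has one source domain for each $i$, with experiments on $Z_i$, and no experiments in the target domain. The diagram $D^{(i)}$ of domain $i$ is obtained from $G$ by giving each $i$-marked vertex a new parent. These parents form the set $T_i$ of \emph{transportability nodes}.
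\end{definition}

Whether TRSO succeeds depends only on the graphs. Algorithm~\ref{alg:trso} therefore restates it with its original line numbers but without the distributions that it passes along. The argument $R$ is the vertex set of the local diagram. The state $s$ equals $i$ when an experiment of domain $i$ is active. Otherwise it is $\sopen$ or $\sclosed$, according to whether experiments are still available. The initial call is $\TRSO(Y,X,V,\sopen)$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Statex \textbf{function} $\TRSO(Y,X,R,s)$
\State \textbf{if} $X = \emptyset$, \textbf{succeed}.
\State \textbf{let} $A = \An(Y)_{G[R]}$. \textbf{if} $A \neq R$, \textbf{return} $\TRSO(Y,X \cap A,A,s)$.
\State \textbf{let} $C = \An(Y)_{G[R \setminus X]}$. \textbf{if} $C \neq R \setminus X$, \textbf{return} $\TRSO(Y,R \setminus C,R,s)$.
\State \textbf{if} $C$ has c-components $C_1,\ldots,C_k$ with $k > 1$,
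\Statex \quad \textbf{succeed} if every $\TRSO(C_j,R \setminus C_j,R,s)$ succeeds, \textbf{else fail}.
\State \textbf{if} $C$ has a single c-component,
\State \quad \textbf{if} $s = \sopen$, \textbf{for} each $i$ such that $Z_i \cap X \neq \emptyset$
\Statex \quad\quad and $X$ d-separates $T_i$ from $Y$ in $D^{(i)}[\overline{X}]$,
\Statex \quad\quad \textbf{call} $\TRSO(Y,X \setminus Z_i,R \setminus (Z_i \cap X),i)$.
\State \quad \textbf{if} one of these calls succeeds, \textbf{succeed}.
\State \quad \textbf{if} $R$ has more than one c-component,
\State \quad\quad \textbf{if} $C$ is one of them, \textbf{succeed}.
\State \quad\quad \textbf{let} $C'$ be the c-component of $R$ that contains $C$.
\Statex \quad\quad \textbf{if} $s \in \{\sopen,\sclosed\}$, \textbf{return} $\TRSO(Y,X \cap C',C',\sclosed)$.
\Statex \quad\quad \textbf{if} $C'$ contains an $s$-marked vertex, \textbf{fail}.
\Statex \quad\quad \textbf{return} $\TRSO(Y,X \cap C',C',s)$.
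\State \quad \textbf{else fail}.
\end{algorithmic}
\caption{The control flow of TRSO \citep{tk}.}
\label{alg:trso}
\end{algorithm}

All we need to know about d-separation is that a directed path that avoids $X$ is not blocked by $X$. Our main result is the following form of \citep[Theorem~3.1]{tk}, which we prove in the next section.

\begin{theorem} \label{thm:main}
If $\TRSO$ succeeds on the query transformation of a regular surrogate outcome query $(X,Y,G,\mathcal{S})$, then $P(y \cond \doo(x))$ is surrogate outcome identifiable. Moreover, it is determined by the distributions \eqref{eq:data} alone.
\end{theorem}

The word ``regular'' does not appear in the original statement, but it cannot be deleted.

\begin{theorem} \label{thm:counter}
Let $G$ be the graph of Fig.~\ref{fig:counter} and let $\mathcal{S} = \{(\{Z\},\{Y_1,Y_2\})\}$. Then $(\{Z,M\},\{Y_1\},G,\mathcal{S})$ is a surrogate outcome query and $\TRSO$ succeeds on its query transformation, but $P(y_1 \cond \doo(z,m))$ is not surrogate outcome identifiable.
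\end{theorem}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=1.8]
\node[dot,label=left:$L$] (L) at (0,0) {};
\node[dot,label=below:$Z$] (Z) at (1,0) {};
\node[dot,label=below:$M$] (M) at (2,0) {};
\node[dot,label=right:$Y_1$] (Y1) at (3,0) {};
\node[dot,label=below:$Y_2$] (Y2) at (1,-0.8) {};
\draw[->] (L) -- (Z); \draw[->] (Z) -- (M); \draw[->] (M) -- (Y1);
\draw[->] (Z) to[bend right=50] (Y1);
\draw[->] (L) -- (Y2); \draw[->] (M) -- (Y2);
\draw[<->,dashed] (Z) to[bend left=30] (M);
\draw[<->,dashed] (Z) to[bend left=50] (Y1);
\draw[<->,dashed] (L) to[bend left=50] (M);
\draw[<->,dashed] (L) to[bend left=70] (Y1);
\end{tikzpicture}
\caption{A graph where TRSO succeeds on a non-identifiable effect. The directed edges are $L \to Z \to M \to Y_1$, $Z \to Y_1$ and $L \to Y_2 \leftarrow M$. Bidirected edges join each of $L,Z$ to each of $M,Y_1$.}
\label{fig:counter}
\end{figure}

Here the c-component $\{L,M,Y_1\}$ of $\{L,M,Y_1,Y_2\}$ contains an outcome, the mediator $M$, and the covariate $L$, which is not common. Theorem~\ref{thm:counter} is proved in Appendix~A and is not used in the proof of Theorem~\ref{thm:main}.

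\section{Correctness of the algorithm} \label{sect:proof}

For $R \subseteq V$ let $Q[R] = P(r \cond \doo(v \setminus r))$, regarded as a function of $v$, with $Q[\emptyset] = 1$. Thus $Q[R]$ is the probability, over $U$, that the equations $v_j = f_j(v,U)$ hold for all $V_j \in R$. In particular $Q[R] \geq Q[V] = P(v) > 0$. We begin with the identities of Tian and Pearl \citep{tp02,tp03}, and include their proof for completeness.

\begin{lemma} \label{lem:tian}
Let $R \subseteq V$.
\begin{enumerate}
\item[(a)] If $A$ is ancestral in $R$, then $Q[A] = \sum_{r \setminus a} Q[R] = P(a \cond \doo(v \setminus r))$.
\item[(b)] $Q[R]$ is the product of $Q[K]$ over the c-components $K$ of $R$.
\item[(c)] Let $V_1 < \cdots < V_m$ be a topological ordering of $G[R]$ and let $R_j = \{V_1,\ldots,V_j\}$. Every c-component $K$ of $R$ satisfies
\[
Q[K] = \prod_{V_j \in K} \frac{Q[R_j]}{Q[R_{j-1}]}.
\]
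\end{enumerate}
\end{lemma}

\begin{proof}
The equations of $A$ do not involve $R \setminus A$. When $U$ and the other coordinates of $v$ are fixed, exactly one value of $R \setminus A$ solves the equations of $R \setminus A$, by acyclicity. This gives (a).

If no bidirected edge joins two disjoint sets $S$ and $S'$, their equations involve disjoint sets of unobserved variables, so $Q[S \cup S'] = Q[S]\,Q[S']$. This gives (b), and also $Q[R_j] = Q[R_j \cap K]\,Q[R_j \setminus K]$. For $V_j \in K$ the quotient in (c) therefore equals $Q[R_j \cap K]/Q[R_{j-1} \cap K]$, and the product telescopes.
\end{proof}

Call a set $R$ \emph{known} if $Q[R]$ is determined by the distributions \eqref{eq:data}. The set $V$ is known, and parts (a) and (c) show that
\begin{equation} \label{eq:closure}
\text{ancestral subsets and c-components of a known set are known.}
\end{equation}
The next lemma is the only place where the experiments enter.

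\begin{lemma} \label{lem:key}
Let $(Z_i,W_i)$ be regular and let $A$ be ancestral in $V \setminus Z_i$. Then every c-component $K$ of $A$ without $i$-marked vertices is known.
\end{lemma}

\begin{proof}
We drop the index $i$ and put $N = V \setminus \De(Z)_G$. All parents of a vertex of $N$ lie in $N$. Hence a subset of $N$ that is ancestral in $V \setminus Z$ is ancestral in $V$, and is known. Since $K$ is unmarked, $K \subseteq N \cup W$. If $K$ contains no outcome, it is a c-component of the known set $A \cap N$, and we are done.

Suppose that $K$ contains an outcome. Then $K \subseteq C_W$, and since $K$ is unmarked, $K \subseteq B \cup W$. By Definition~\ref{def:query} and acyclicity, no covariate is a descendant of an outcome. So $B$, like $B \cup W$, is ancestral in $V \setminus Z$, and so is
\[
H = B \cup \bigl((B \cup W) \cap A\bigr) = B \cup (W \cap A).
\]
Let $K'$ be the c-component of $H$ that contains $K$. If $K'$ contained a mediator, all of its covariates would be common by regularity, and would lie in $A$ because $A$ contains an outcome. This would give $K' \subseteq A$ and hence $K' = K$, although $K$ contains no mediator. Thus $K' \subseteq N \cup W$.

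Order $H$ topologically with $H \cap N$ first, the mediators next and the outcomes last. Lemma~\ref{lem:tian}(c) writes $Q[K']$ as the product of the quotients $Q[H_j]/Q[H_{j-1}]$ over $V_j \in K'$, where the initial segments $H_j$ are ancestral in $V \setminus Z$. If $V_j \in N$, then $H_j$ and $H_{j-1}$ lie in $N$ and are known. If $V_j \in W$, the quotient equals $P(v_j \cond \doo(z), h_{j-1})$ by Lemma~\ref{lem:tian}(a). Here $H_{j-1}$ consists of $B$ and some outcomes, so the quotient is obtained from $P(w \cond \doo(z), b)$ by marginalization and conditioning.

Hence $K'$ is known. As $K$ is a c-component of $K' \cap A$, which is ancestral in $K'$, it is known by \eqref{eq:closure}.
\end{proof}

It remains to follow the recursion.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the tree of calls of a successful run, keeping one successful call whenever line~7 applies. Define the \emph{target} of a call $\TRSO(Y,X,R,s)$ to be $\An(Y)_{G[R \setminus X]}$. Lines 2, 3, 6 and 10 leave the target unchanged, and line~4 splits it into its c-components. By Lemma~\ref{lem:tian}(a), the causal effect is a marginal of $Q[C_0]$, where $C_0$ is the initial target. By Lemma~\ref{lem:tian}(b), it is thus enough to show that the target $C$ of every leaf is known.

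List the distinct sets $R$ on the path from the root to the leaf, and append $C$. The list starts with $V$. Each later entry is an ancestral subset of the previous one (lines 1 and~2), is a c-component of it (lines 9 and~10), or arises on line~6. If line~6 is not used, $C$ is known by \eqref{eq:closure}.

Otherwise, consider the call $\TRSO(Y,X,R,\sopen)$ that uses line~6, say with domain $i$. Lines 6 and 10 both leave the state $\sopen$ for good, so this call is unique and no use of line~10 precedes it. Hence $R$ is ancestral in $V$. The target $R \setminus X$ of this call has a single c-component, so it is never split and equals $C$. Every vertex of $C$ has a directed path to $Y$ that avoids $X$, so the d-separation test on line~6 forces $C$ to be free of $i$-marked vertices. In particular $C \cap Z_i = \emptyset$. The entry produced by line~6 is therefore $R \setminus Z_i$, which is ancestral in $V \setminus Z_i$.

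Let $K$ be the first later entry that is obtained as a c-component, or let $K = C$ if there is none. In both cases $K$ is a c-component of a set that is ancestral in $V \setminus Z_i$; in the second case that set is $C$ itself. Moreover $K$ has no $i$-marked vertex, because it either equals $C$ or has passed the test on line~10. By Lemma~\ref{lem:key}, $K$ is known. By \eqref{eq:closure}, so is the rest of the list, which ends with $C$.
\end{proof}

The same argument applies to every query if the experiments that are not regular also report their covariates.

\begin{corollary} \label{cor:all}
If $\TRSO$ succeeds on the query transformation of an arbitrary surrogate outcome query, then $P(y \cond \doo(x))$ is determined by \eqref{eq:data} together with $P(b_i \cond \doo(z_i))$ for the pairs that are not regular.
\end{corollary}

\begin{proof}
Regularity was used only in Lemma~\ref{lem:key}, after we had shown that $K \subseteq B \cup W$. With the additional distribution, $Q[B \cup W] = P(b,w \cond \doo(z))$ is determined. Since $K$ is a c-component of the ancestral subset $A \cap (B \cup W)$ of $B \cup W$, Lemma~\ref{lem:tian} gives $Q[K]$.
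\end{proof}

\section{Discussion} \label{sect:disc}

The proof takes place in a single model, so it needs no results on transportability and no translation of do-calculus derivations. The transportability nodes serve only as marks, and the two sets in Definition~\ref{def:transform} have one task each. The first keeps the mediators out of $K$, since their conditional distributions are not reported. The second keeps $K$ among the covariates and outcomes whenever it contains an outcome. Each step is an explicit sum, product or quotient, so the proof also yields an identifying formula. The experiments on proper subsets of $Z_i$, which Definition~\ref{def:ident} provides, are never used.

Theorem~\ref{thm:counter} can be traced to one step of the original argument. The display after equation~(4) in \citep[Appendix~A]{tk} asserts that, for a subset $W^*$ of the outcomes, $\An(W^*)_{G[\overline{Z'}]}$ contains $\An(W_i)_{G[\overline{Z'}]} \setminus W_i$. For single outcomes and $Z' = Z_i$, this says that every covariate is common. Definition~\ref{def:query} guarantees the inclusion only in $G$, and in Fig.~\ref{fig:counter} the intervention cuts every directed path from $L$ to $Y_1$. Every query for which the asserted inclusion holds is regular, and so is covered by Theorem~\ref{thm:main}. We do not claim that regularity is necessary for any particular effect to be identifiable.

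\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Both outcomes are childless and have the proper ancestors $L$, $Z$ and $M$, so Definition~\ref{def:query} is satisfied. The covariates are $L$ and $M$, and the marked vertices are $Z$ and $M$.

In the run of TRSO, line~2 removes $Y_2$ and line~3 adds $L$ to $X$. Both marked vertices lie in $X$, so the transportability nodes are isolated in $D^{(1)}[\overline{X}]$, and line~6 removes $Z$. Line~2 now removes $L$. The remaining set $\{M,Y_1\}$ has the c-components $\{M\}$ and $\{Y_1\}$, so the run succeeds on line~9.

The information of Definition~\ref{def:ident} amounts to $P(v)$ and $P(y_1,y_2 \cond \doo(z), l, m)$, since $Z' = \emptyset$ gives only a conditional of $P(v)$. We construct two models, indexed by $t = \pm 1$, that agree on both distributions. Let $(L,U_1,U_2) \in \{-1,1\}^3$ have the positive distribution
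\[
q_t(l,u_1,u_2) = \frac18 \Bigl(1 + \frac{t u_1}{32} + \frac{t l u_2}{4} + \frac{l u_1 u_2}{2}\Bigr).
\]
The variable $L$ is uniform. Summing over $l$ gives $(1 + t u_1/32)/4$, so $U_1$ and $U_2$ are independent. We may therefore take them as unobserved variables and generate $L$ from them with a private noise term. Let $U_3,U_4,E_1,\ldots,E_4$ be further independent uniform signs. The variable $Z = (Z^1,Z^2,Z^3)$ takes values in $\{-1,1\}^3$, and we set
\begin{align*}
Z &= (U_3,\,U_4,\,L E_1), &
M &= \begin{cases} U_2 & \text{if } Z^1 \neq U_3, \\ E_2 & \text{otherwise,} \end{cases} \\
Y_2 &= L M E_4, &
Y_1 &= \begin{cases} U_1 & \text{if } Z^2 \neq U_4, \\ M E_3 & \text{otherwise.} \end{cases}
\end{align*}
Both models induce the graph of Fig.~\ref{fig:counter}. Without intervention we have $M = E_2$ and $Y_1 = M E_3$, so $P(v)$ is uniform in both models, and in particular positive.

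Under $\doo(z)$, the triple $(L,Y_1,M)$ arises from $(L,U_1,U_2)$ by replacing each of the last two coordinates, independently and with probability $1/2$, by an independent uniform sign. For each of these coordinates, this halves the terms of $q_t$ that contain it. Hence
\begin{align*}
P(l,y_1,m \cond \doo(z)) &= \frac18 \Bigl(1 + \frac{t y_1}{64} + \frac{t l m}{8} + \frac{l y_1 m}{8}\Bigr) \\
&= \frac18 \Bigl(1 + \frac{t l m}{8}\Bigr)\Bigl(1 + \frac{l y_1 m}{8}\Bigr).
\end{align*}
The variable $Y_2$ is uniform and independent of this triple. It follows that
\[
P(y_1,y_2 \cond \doo(z), l, m) = \frac14 \Bigl(1 + \frac{l y_1 m}{8}\Bigr)
\]
in both models. Under $\doo(z,m)$, however, $Y_1$ equals $U_1$ with probability $1/2$ and is a uniform sign otherwise. Thus
\[
P(y_1 \cond \doo(z,m)) = \frac12 \Bigl(1 + \frac{t y_1}{64}\Bigr),
\]
which differs between the two models.
\end{proof}

Definition~\ref{def:ident} does not require faithfulness, and requiring it would not remove the example. We can pair each variable with its counterpart in an independent, positive and faithful model for $G$, using the same one for both values of $t$. The two resulting models are faithful, agree on the available information and disagree on the effect.

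\end{document}
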